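# OPTIMAL SKETCHING OF $\ell_p$ WHEN THE DECODER IS A NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Johnson–Lindenstrauss sketch is decoded by taking a norm, and its optimal size is known. We determine the corresponding size for $\ell_p$ with $1\le p<2$. Consider oblivious linear maps that preserve the $\ell_p$ norm on a given $k$-dimensional subspace of $\mathbb R^d$ within $1\pm\varepsilon$, with failure probability $\delta$. Assume that the exponents are fixed, $\varepsilon\le1/10$, $\delta\le1/2$, $\delta/k$ is below a small constant, and $d$ is at least a large enough polynomial in the row counts that follow. For maps into $\ell_r$ with $1\le r<p$, the optimal number of rows is $\Theta((k/\delta)^{r/(p-r)}\varepsilon^{-p/(p-r)})$. For $r=p$ it is $\exp(\Theta(k/(\varepsilon\delta)))$, where the previous lower bound was $\exp(\Omega(\sqrt k))$. Our main result is that no target norm improves on these bounds for $r=1$, even if the norm depends on the sketching matrix. A matrix of independent $p$-stable entries attains all of the bounds. As a consequence, we obtain the optimal row count for the mixed-norm sketch in *Sketching Faster than Dimension Times Update Time*.

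## 1 INTRODUCTION

A linear sketch replaces a vector $x\in\mathbb R^d$ by a short vector $Tx\in\mathbb R^m$, from which a decoder estimates a quantity such as $\|x\|_p$. It is especially useful when the decoder is itself a norm. Convex problems then remain convex after sketching, and the output can be passed to any algorithm or further sketch designed for the target norm.

For $p=2$ this convenience is free. The Euclidean decoder works with $O(\varepsilon^{-2}\log(1/\delta))$ rows, as does a median of independent estimates. For $p<2$ a median still achieves this size (Indyk, 2006), but the known sketches with norm decoders are much larger.

A recent example appears in *Sketching Faster than Dimension Times Update Time* (Anonymous, 2026, Section 3.1 and Appendix B.2). To use fast rectangular matrix multiplication, its authors apply one $p$-stable matrix to every column of a reshaped input and take the $\ell_r$ norm of the result, for $1<r<p<2$. They show that $O(\varepsilon^{-(p+r)/(p-r)})$ rows preserve a mixed norm, and their proof allows any exponent greater than $p/(p-r)$. Three features set this result apart in that paper. The exponent exceeds two, the success probability is only $9/10$, and the choice $r=p$, which would give the $\ell_p$ norm of the original input, is excluded.

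Could a better matrix, or a better norm, remove these limitations? We show that they are inherent. The exponent $p/(p-r)$ is attained and is optimal, the dependence on $1/\delta$ must be polynomial, and $r=p$ requires exponentially many rows. Moreover, at small failure probabilities, no normed space is a better target than $\ell_1$.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

Throughout, $1\le r\le p<2$ are fixed. Positive constants $c,C$, and those in asymptotic notation, depend only on $p$ and $r$ and may change between occurrences.

**Embeddings.** A $(k,\varepsilon,\delta)$-embedding of $\ell_p^d$ with $m$ rows is a random pair consisting of a matrix $T\in\mathbb R^{m\times d}$ and a seminorm $\|\cdot\|$ on $\mathbb R^m$. For every fixed subspace $E$ of dimension at most $k$, with probability at least $1-\delta$ it must satisfy
$$\|Tx\|=(1\pm\varepsilon)\|x\|_p\qquad\text{for all }x\in E.$$
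The seminorm may depend on $T$, but neither may depend on $E$. The embedding is *into $\ell_r$* if the seminorm is $\|\cdot\|_r$. For $r<p$, write
$$m_{p,r}(k,\varepsilon,\delta)=(k/\delta)^{r/(p-r)}\,\varepsilon^{-p/(p-r)}.$$

**Mixed norms.** For $X\in\mathbb R^{d\times n}$ with columns $X_j$, let $\mathcal N_{p,r}(X)=(\sum_j\|X_j\|_p^r)^{1/r}$. An $(\varepsilon,\delta)$ mixed-norm sketch is a random $T$ such that, for each fixed $X$, the entrywise norm $\|TX\|_r$ equals $(1\pm\varepsilon)\mathcal N_{p,r}(X)$ with probability at least $1-\delta$.

**Stable matrices.** Let $Z$ be a standard symmetric $p$-stable variable. Then $\Pr[|Z|>t]=\Theta(t^{-p})$ for $t\ge1$. For independent copies $Z_j$, the sum $\sum_jx_jZ_j$ is distributed as $\|x\|_pZ$. Put $\mu_m=\mathrm E\min\{|Z|^r,m^{r/p}\}$, which is $\Theta(1)$ if $r<p$ and $\Theta(\ln 2m)$ if $r=p$. The *stable matrix* has independent entries distributed as $(m\mu_m)^{-1/r}Z$.

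### 2.1 Additional Related Work

Optimality of the distributional Johnson–Lindenstrauss bound is due to Jayram & Woodruff (2013) and Kane et al. (2011). Johnson & Schechtman (1982) and Pisier (1983) use stable variables to embed all of $\ell_p^d$ into $\ell_1^m$, with $m\ge d$. The exponent $p/(p-1)$ already occurs in Pisier's upper bounds. Charikar & Sahai (2002) and Lee et al. (2005) rule out a linear Johnson–Lindenstrauss lemma for finite subsets of $\ell_1$ and $\ell_p$.

The closest lower bound is that of Wang & Woodruff (2019), for oblivious subspace embeddings from $\ell_p$ into $\ell_p$. For large $d$ they prove distortion $\Omega((k/\log^2m)^{1/p})$, so constant distortion needs $\exp(\Omega(\sqrt k))$ rows. Like them, we test the sketch on inputs at many scales. Li et al. (2021) give an upper bound of $\exp(\widetilde O(k/(\varepsilon\delta)))$ for $p=r=1$. We close the gap between these bounds. We know of no earlier tight bound for $r<p$ or for arbitrary target norms.

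Li et al. (2023) use stable maps into $\ell_r$ for regression, where one needs no contraction on a subspace but no dilation on only one vector. Our dependence on $k$ concerns the two-sided guarantee and does not apply to that setting.

## 3 OUR RESULTS

We state the results with their main ideas. Full proofs are in the appendix.

### 3.1 Embeddings into $\ell_r$

**The upper bound.** The error of the stable matrix is governed by its largest row, measured in the norm dual to the subspace. We bound that row using Lewis's change of density and control the rest by contraction, a combination familiar from Talagrand (1990).

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1)$. For every $d$, the stable matrix is a $(k,\varepsilon,\delta)$-embedding of $\ell_p^d$ into $\ell_r$ provided that*
$$m\ge C\,m_{p,r}(k,\varepsilon,\delta)\quad(r<p),\qquad\qquad \ln m\ge \frac{Ck}{\varepsilon\delta}\quad(r=p).$$

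**The lower bound.** One might hope to do better by avoiding heavy-tailed entries. However, we can put the heavy tails in the input. We use an input whose $\ell_p$ norm is sharply concentrated but whose coordinates follow a power law over a long range. A constant fraction of $\|Tx\|_r^r$ must come from coordinates that stand out in some row. Enlarging one of them by a factor $t$ multiplies its contribution by at least $t^r$, and costs only a factor $t^{-p}$ in probability.

**Theorem 3.2.** *There is $\delta_0=\delta_0(p,r)>0$ such that the following holds for $\varepsilon\le1/10$, $\delta\le1/2$ and $\delta/k\le\delta_0$. Every $(k,\varepsilon,\delta)$-embedding of $\ell_p^d$ into $\ell_r$ satisfies*
$$m\ge c\min\{m_{p,r}(k,\varepsilon,\delta),\,d^c\}\quad(r<p),\qquad \ln 2m\ge c\min\Big\{\frac{k}{\varepsilon\delta},\,\ln d\Big\}\quad(r=p).$$

Some cap in terms of $d$ is necessary, since the identity is an exact embedding when $r=p$. We do not optimize the exponent in $d^c$.

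### 3.2 Arbitrary Target Norms

A general norm has no distinguished rows, and flat parts of its unit sphere might hide large coordinates. Two ideas overcome this.

First, we make the input conditionally Gaussian. The heat equation then shows that, on average, a constant fraction of the norm comes from coordinates with leverage score at least $1/2$. There are at most $2m$ of these.

Second, by convexity, enlarging a coordinate with positive contribution eventually makes the sketch fail. If we enlarge it enough, the failing input identifies which coordinate was changed. The failure probabilities of different coordinates therefore add.

**Theorem 3.3.** *There is $\delta_0=\delta_0(p)>0$ such that the following holds for $\varepsilon\le1/10$, $\delta\le1/2$ and $\delta/k\le\delta_0$. Every $(k,\varepsilon,\delta)$-embedding of $\ell_p^d$, with any target seminorm, satisfies*
$$m\ge c\min\Big\{\Big(\frac{k}{\delta\varepsilon^p}\Big)^{1/(p-1)},\,d^c\Big\}\quad(p>1),\qquad \ln 2m\ge c\min\Big\{\frac{k}{\varepsilon\delta},\,\ln d\Big\}\quad(p=1).$$

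For large $d$ this matches Theorem 3.1 with $r=1$. For example, the optimal size for $\ell_{3/2}$ over all target norms is $\Theta(k^2\delta^{-2}\varepsilon^{-3})$.

Both lower bounds hold even if only $k$ fixed vectors must be preserved, rather than their span. A median decoder does that with $O(\varepsilon^{-2}\log(k/\delta))$ rows. In particular, at the failure probability $1/d$ used by Anonymous (2026) and at accuracy $1/10$, a median needs $O(\log d)$ rows for one vector, while every norm needs $d^{\Omega(1)}$.

### 3.3 Reshaping and Mixed Norms

For mixed norms we can also cover success probability $9/10$.

**Corollary 3.4.** *Let $r<p$ and $\varepsilon,\delta\le1/10$, and put $m_*=\varepsilon^{-p/(p-r)}\delta^{-r/(p-r)}$. For all $d$ and $n$, the stable matrix with $m\ge Cm_*$ rows is an $(\varepsilon,\delta)$ mixed-norm sketch. If $n$ is at least a constant $n_0(p,r)$, every such sketch has at least $c\min\{m_*,d^c\}$ rows.*

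Thus, for large $d$, the exponent in Anonymous (2026) can be lowered to exactly $p/(p-r)$ and no further. At $r=p$, Theorem 3.2 gives an exponential lower bound already for one column, when $\delta\le\delta_0$.

## A THE STABLE MATRIX

We start with a standard tail estimate.

**Lemma A.1.** *Let $\xi_j$ be independent and symmetric, with $\Pr[|\xi_j|>t]=O(t^{-p})$ uniformly over $j$ and $t>0$. For Euclidean vectors $v_j$,*
$$\Pr\Big[\Big\|\sum_j\xi_jv_j\Big\|_2>t\Big]\le Ct^{-p}\sum_j\|v_j\|_2^p.$$

*Proof.* A union bound handles the event that some $|\xi_j|\|v_j\|_2$ exceeds $t$. For the sum truncated at this level, use Chebyshev's inequality and $\mathrm E[\xi_j^2\mathbf 1_{|\xi_j|\le a}]\le Ca^{2-p}$. □

We also use three classical facts.

- **Lewis (1978).** Every $k$-dimensional $E\subseteq\ell_p^d$ can be written as $\{(\omega_j^{1/p}\langle u_j,z\rangle)_j:z\in\mathbb R^k\}$, where $\omega_j\ge0$, the $u_j$ are Euclidean unit vectors, and $\sum_j\omega_ju_ju_j^\top=I_k$.
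- **Contraction** (Ledoux & Talagrand, 1991, Theorem 4.12). If $\phi$ is $L$-Lipschitz with $\phi(0)=0$ and the $\epsilon_i$ are random signs, then $\mathrm E\sup_{t\in A}|\sum_i\epsilon_i\phi(t_i)|\le2L\,\mathrm E\sup_{t\in A}|\sum_i\epsilon_it_i|$ for bounded $A$.
- **Efron–Stein.** If $h$ is a function of independent variables and $h_i$ does not depend on the $i$th one, then $\operatorname{Var}h\le\sum_i\mathrm E(h-h_i)^2$.

**Lemma A.2.** *Let $T$ be the stable matrix, $\dim E=k$, and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sup_{x\in E,\ \|x\|_p=1}\big|\|Tx\|_r^r-1\big|\le \frac{C(mk/\delta)^{r/p}}{m\mu_m}.$$

*Proof.* Suprema below are over the unit sphere of $E$. Let $Z_1,\dots,Z_m$ be the unnormalized rows, and put $\|y\|_*=\sup_x\langle y,x\rangle$. In Lewis's representation,
$$\|x\|_p^p=\sum_j\omega_j|\langle u_j,z\rangle|^p\ge\|z\|_2^{p-2}\sum_j\omega_j\langle u_j,z\rangle^2=\|z\|_2^p.$$
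Hence $\|Z_i\|_*\le\|\sum_jZ_{ij}\omega_j^{1/p}u_j\|_2$. Since $\sum_j\omega_j=k$, Lemma A.1 gives
$$\Pr[\|Z_i\|_*>t]\le Ckt^{-p}.\tag{1}$$

Set $\tau=(Kmk/\delta)^{1/p}$ and $Y_i=Z_i\mathbf 1\{\|Z_i\|_*\le\tau\}$. For a large enough constant $K$, (1) implies
$$\Pr[Y_i\ne Z_i]\le\frac{\delta}{4m},\qquad m\,\mathrm E\|Y_i\|_*^a\le\frac{\delta\tau^a}{8}\quad\text{for }a\in\{2,2r\},\tag{2}$$
where we used $a>p$.

The sum $\sum_iZ_i$ is distributed as $m^{1/p}Z_1$. So for large $K$, (1) and (2) show that $\|\sum_iY_i\|_*\le\tau$ with probability at least $1/2$. By Efron–Stein this variable has variance at most $\tau^2/8$. Its mean is therefore at most $2\tau$.

Let
$$\Delta=\sup_x\Big|\sum_i\big(|\langle Y_i,x\rangle|^r-\mathrm E|\langle Y_i,x\rangle|^r\big)\Big|.$$
The $Y_i$ are symmetric, and $\min\{|t|,\tau\}^r$ is $r\tau^{r-1}$-Lipschitz. Symmetrization and contraction give $\mathrm E\Delta\le4r\tau^{r-1}\cdot2\tau\le16\tau^r$. Dropping the $i$th summand changes $\Delta$ by at most $\|Y_i\|_*^r+\mathrm E\|Y_i\|_*^r$, so $\operatorname{Var}\Delta\le\delta\tau^{2r}/2$. Thus, with probability at least $1-\delta$, we have $\Delta\le17\tau^r$ and $Y_i=Z_i$ for all $i$.

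Finally, for unit $x$ the variable $\langle Z_i,x\rangle$ is distributed as $Z$, so
$$-m^{r/p}\Pr[Y_i\ne Z_i]\ \le\ \mathrm E|\langle Y_i,x\rangle|^r-\mu_m\ \le\ \int_{m^{1/p}}^\tau rt^{r-1}\Pr[|Z|>t]\,dt.$$
Both ends have absolute value at most $C\tau^r/m$. On the event above, $|\sum_i|\langle Z_i,x\rangle|^r-m\mu_m|\le C\tau^r$ for all unit $x\in E$. □

*Proof of Theorem 3.1.* The stated row counts make the error in Lemma A.2 at most $\varepsilon$. Also $|a-1|\le|a^r-1|$ for $a\ge0$. □

## B LOWER BOUNDS

### B.1 Reduction to a Fixed Seminorm

Call a family of seminorms on $\mathbb R^d$ *$(\varepsilon,f)$-accurate* if, for every distribution of $x$, some member $N$ satisfies $N(x)=(1\pm\varepsilon)\|x\|_p$ with probability at least $1-f$.

**Lemma B.1.** *For $\delta\le1/2$, the realizations $x\mapsto\|Tx\|$ of a $(k,\varepsilon,\delta)$-embedding form an $(\varepsilon,2\delta/k)$-accurate family.*

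*Proof.* Draw $k$ independent inputs. Some realization preserves all of them with probability at least $1-\delta$. Its failure probability $f$ on one input satisfies $(1-f)^k\ge1-\delta$, so $kf\le-\ln(1-\delta)\le2\delta$. □

In Sections B.2 and B.3 we assume that $d$ exceeds a large constant and that
$$m\le d^{c_0},\qquad d^{-c_0}\le\varepsilon\le1/10,\qquad d^{-c_0}\le f\le f_0,\tag{3}$$
where $c_0\le1/48$ and $f_0$ are small enough constants. The notation $o(1)$ refers to $d\to\infty$.

Suppose $x$ has i.i.d. coordinates with $\mathrm E|x_1|^p=\Omega(\ln d)$ and $\mathrm E|x_1|^{2p}=O(d^{1/4})$. Chebyshev's inequality then gives
$$\|x\|_p=(1\pm\varepsilon)(d\,\mathrm E|x_1|^p)^{1/p}\quad\text{except with probability at most }d^{-1/2}\le f.\tag{4}$$

Both arguments lead to the integral $J_\alpha=\int_0^1\min\{m,fz^{-\alpha}\}\,dz$. Splitting it at $z=(f/m)^{1/\alpha}$ gives
$$J_\alpha\le\frac{\alpha}{\alpha-1}f^{1/\alpha}m^{1-1/\alpha}\quad(\alpha>1),\qquad J_1=f\,(1+\ln(m/f)).\tag{5}$$

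### B.2 Embeddings into $\ell_r$

**Proposition B.2.** *Under (3), if the seminorms $\|Tx\|_r$ with $T\in\mathbb R^{m\times d}$ form an $(\varepsilon,f)$-accurate family, then $\varepsilon J_{p/r}\ge c$.*

*Proof.* Let $P_U$ be the distribution with i.i.d. symmetric coordinates in which $|x_j|$ has density $\frac p2t^{-p-1}$ on $[1,U]$ and is otherwise zero. Thus $\Pr[x_j=0]\ge1/2$, $\mathrm E|x_j|^p=\frac p2\ln U$, and $\mathrm E|x_j|^{2p}\le U^p$. Put $u=d^{1/24}$ and $R^p=\frac p2d\ln u^3$.

Fix $T$ that is accurate for the uniform mixture of $P_u$, $P_{u^3}$, and the distribution with i.i.d. standard $p$-stable coordinates. It fails with probability at most $3f$ on each. Divide $T$ by $R$ and delete its zero rows. Let $G=\{x:|\|Tx\|_r^r-1|\le5\varepsilon\}$. By (4),
$$P_{u^3}(G^c)\le4f,\qquad P_u(\|Tx\|_r<1/4)\le4f.\tag{6}$$

**Row sizes.** Let $\sigma_i$ be the $\ell_p$ norm of row $i$, and put $S=\sum_i\sigma_i^r$. For stable $x$, the coordinate $(Tx)_i$ is distributed as $\sigma_iZ$, so its magnitude is below $c\sigma_i$ with probability at most $0.01$. By Markov's inequality, $\|Tx\|_r^r\ge c^rS/2$ with probability at least $0.98$. Truncating the coordinates at $Cd^{1/p}$ and using Markov's inequality again shows that $\|x\|_p\le CR$ with probability at least $0.9$. Some input on which $T$ is accurate has both properties. Hence $S\le C$.

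By Lemma A.1 there is a constant $K\ge1$ with $\Pr[|(Tx)_i|>K\sigma_i/2]\le0.01$ for $x\sim P_{u^3}$, also after any fixed coordinate is set to zero. Call the term $T_{ij}t$ *visible* if $|T_{ij}t|\ge K\sigma_i$, and define
$$M_j(t)=\sum_i|T_{ij}t|^r\,\mathbf 1\{|T_{ij}t|\ge K\sigma_i\}.$$
Note that $M_j(at)\ge a^rM_j(t)$ for $a\ge1$. Put $\theta=50\varepsilon$ and $\lambda=\sum_jP_{u^3}(M_j(x_j)\ge\theta)$.

**Large visible contributions are rare.** We claim that $\lambda\le12f$. Suppose $\lambda>0$. Choose symmetric sets $V_j\subseteq\{t:M_j(t)\ge\theta\}$ whose probabilities $\pi_j$ under $P_{u^3}$ sum to $\Lambda=\min\{\lambda,0.1\}$. Pick $j$ with probability $\pi_j/\Lambda$, and draw $t$ from the coordinate distribution conditioned on $V_j$. Draw the other coordinates as in $P_{u^3}$. Let $x^0,x^+,x^-$ be the resulting vectors with $j$th coordinate $0,t,-t$.

For scalars, $|y+v|^r+|y-v|^r-2|y|^r$ is nonnegative, and it is at least $|v|^r$ when $|y|\le|v|/2$. Given $j$ and $t$, with probability at least $0.98$ the rows with $|(Tx^0)_i|\le K\sigma_i/2$ carry at least half of $M_j(t)$. In that case
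$$\|Tx^+\|_r^r+\|Tx^-\|_r^r-2\|Tx^0\|_r^r\ge25\varepsilon,$$
so one of the three vectors lies outside $G$.

We have $\Pr[x^0\notin G]\le8f$. Each of $x^\pm$ has density $\nu(x)/\Lambda$ with respect to $P_{u^3}$, where $\nu(x)=|\{j:x_j\in V_j\}|$. Since $\nu\le1+\binom\nu2$, we get $\Pr[x^\pm\notin G]\le(4f+\Lambda^2/2)/\Lambda$. Therefore
$$0.98\le8f+8f/\Lambda+\Lambda.$$
For small $f_0$ this forces $\Lambda\le12f<0.1$, proving the claim.

**Small visible contributions have large total.** Define
$$I=\sum_j\mathrm E_{P_{u^2}}\big[M_j(x_j)\mathbf 1\{M_j(x_j)<\theta\}\big],\qquad q_i=\sum_jP_{u^2}(|T_{ij}x_j|\ge K\sigma_i).$$
We have $q_i\le\sum_j|T_{ij}|^p/(K\sigma_i)^p\le1$. The sum of $\sigma_i^r$ over the rows in which $T_{ij}t$ is visible is at most $\min\{M_j(t),S\}$. Hence
$$\sum_i\sigma_i^rq_i\le I+S\lambda.\tag{7}$$

Draw $x\sim P_u$, and obtain $\hat x$ by zeroing the coordinates with $M_j(x_j)\ge\theta$. Then $\Pr[\hat x\ne x]\le\lambda$, so (6) gives $\mathrm E\|T\hat x\|_r^r\ge1/32$. Write $T\hat x=y'+y''$, where $y'$ collects the visible terms. Within a row the terms are independent and symmetric, and $r\le2$. The $r$th moment of their sum is thus at most the sum of their $r$th moments, and $\mathrm E\|y'\|_r^r\le I$.

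For $y''_i$, consider an entry with $a=K\sigma_i/|T_{ij}|\le u^2/2$, and note that $a\ge1$. It contributes at most $CT_{ij}^2a^{2-p}\le C\sigma_i^2a^{-p}$ to the variance, and at least $a^{-p}/4$ to $q_i$. The remaining entries contribute at most
$$Cu^{2-p}\sigma_i^p(2K\sigma_i/u^2)^{2-p}\le C\sigma_i^2u^{p-2}$$
to the variance in total. So $\mathrm E|y''_i|^r\le C\sigma_i^r(q_i+u^{p-2})^{r/2}$. Summing with Hölder's inequality, (7) and $S\le C$ yields
$$1/32\le CI+C(I+\lambda+u^{p-2})^{r/2}.$$
For small $f_0$ and large $d$, it follows that $I\ge c$.

**Rescaling.** For $0<z\le1$, let $h(z)=\sum_jP_{u^2}(M_j(x_j)\ge\theta z)$. Always $h(z)\le\sum_iq_i\le m$.

If $z\ge u^{-r}$, multiplication by $z^{-1/r}$ maps $[1,u^2]$ into $[1,u^3]$. It multiplies probabilities by $z^{p/r}$ and $M_j$ by at least $1/z$. Hence $h(z)\le\lambda z^{-p/r}$. If $z<u^{-r}$, then $fz^{-p/r}\ge fu\ge m$ by (3).

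In both cases $h(z)\le12\min\{m,fz^{-p/r}\}$. Therefore $c\le I\le\theta\int_0^1h(z)\,dz\le600\,\varepsilon J_{p/r}$. □

### B.3 Arbitrary Target Norms

**Proposition B.3.** *Under (3), if the seminorms $\|Tx\|$, with $T\in\mathbb R^{m\times d}$ and any seminorm on $\mathbb R^m$, form an $(\varepsilon,f)$-accurate family, then $\varepsilon J_p\ge c$.*

We first set up the input distribution and prove three lemmas.

**The input.** Put $u=d^{1/8}$ and $v=u^{1-\gamma}$. The small constant $\gamma=\gamma(p)$ is chosen in Lemma B.5, and we then take $c_0\le\gamma/16$. Let $x_j=s_jg_j$, where all variables are independent, $g_j$ is standard Gaussian, and $s_j\ge1$ has tail
$$F(t)=\Pr[s_j>t]=t^{-p}\min\{1,(u/t)^3\}\qquad(t\ge1).$$
This soft cutoff ensures that $F(6t)\ge6^{-5}F(t)$ for all $t\ge 1$.

Write $x^A$ for $x$ with the coordinates outside $A$ set to zero, and let $H=\{j:s_j\ge v\}$. Integration gives
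$$\mathrm Es_j^p=p\ln u+O(1),\qquad \mathrm E[s_j^p\mathbf 1_{s_j\ge v}]=\gamma p\ln u+O(1),\qquad \mathrm Es_j^{2p}=O(u^p).$$
Fix $N(x)=\|Tx\|$ that is accurate for the equal mixture of the laws of $x$ and $x^H$, and divide it by $(d\,\mathrm E|x_1|^p)^{1/p}$. Put $\eta=3\varepsilon$ and $G=\{|N(x)-1|\le\eta\}$. By (4),
$$\Pr[G^c]\le3f,\qquad\Pr[N(x^H)>2\sqrt\gamma]\le3f.\tag{8}$$

**Contributions of coordinates.** Given $s$, the vector $x$ has a density, so $a=\nabla N(x)$ exists almost surely. It satisfies $\langle a,x\rangle=N(x)$ and $|\langle a,z\rangle|\le N(z)$ for every $z$. Define
$$w_j=a_jx_j,\qquad\Psi(s)=\mathrm E_gN(x),\qquad\psi_j(s)=\mathrm E_gw_j=s_j\,\partial_j\Psi(s).$$
The last equality holds by dominated convergence. Also $\sum_j\psi_j=\Psi$.

We use two standard facts about a seminorm of a centered Gaussian vector. Its mean is monotone in the covariance, by Jensen's inequality. If it is at most $t$ with probability at least $1/2$, then its $L_2$ norm is at most $K_0t$, for an absolute constant $K_0$ (Ledoux & Talagrand, 1991, Section 3.1). In particular, its $L_2$ norm is at most $2K_0$ times its mean.

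**Leverage.** Let $T_j$ be column $j$, and put
$$Q=\sum_ls_l^2T_lT_l^\top,\qquad Q_j=Q-s_j^2T_jT_j^\top,\qquad b_j=\sup\{b\ge0:b^2T_jT_j^\top\preceq Q_j\}.$$
The number $b_j\in[0,\infty]$ does not depend on $s_j$. Let $L=\{j:b_j\le s_j<v\}$.

The leverage scores $\rho_j=s_j^2T_j^\top Q^+T_j$ sum to at most $m$. They satisfy $s_j^2T_jT_j^\top\preceq\rho_jQ$, that is, $(1-\rho_j)s_j^2T_jT_j^\top\preceq\rho_jQ_j$. So $\rho_j<1/2$ implies $b_j>s_j$, and therefore
$$|L|\le2m.\tag{9}$$

The first lemma says that $\psi_j$ decays quadratically below the scale $b_j$.

**Lemma B.4.** *Fix $(s_l)_{l\ne j}$, and regard $\psi_j$ and $\Psi$ as functions of $s_j$. Then $\psi_j\ge0$. If $b\le b_j$ and $0<t\le b\le t'\le2b<\infty$, then*
$$\psi_j(t)\le\sqrt5\,(t/b)^2\,\psi_j(t'),\qquad\Psi(t')\le\sqrt5\,\Psi(t).$$

*Proof.* For finite $0\le b\le b_j$, let $y$ be centered Gaussian with covariance $Q_j-b^2T_jT_j^\top$. The function $\phi(z)=\mathrm E\|y+zT_j\|$ is convex and Lipschitz, so $\phi''$ is a finite nonnegative measure. Comparing covariances gives $\Psi(t)=\mathrm E\,\phi(\sqrt{b^2+t^2}\,g_j)$. By the heat equation,
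$$\psi_j(t)=t\Psi'(t)=\frac{t^2}{\sqrt{2\pi(b^2+t^2)}}\int e^{-z^2/(2(b^2+t^2))}\,\phi''(dz)\ \ge 0.$$
The integral is nondecreasing in $t$, and $(b^2+t'^2)/(b^2+t^2)\le5$. This proves the first inequality. The second follows from $Q_j+t'^2T_jT_j^\top\preceq5Q_j$. □

Because $p<2$, this decay outweighs the greater frequency of small coordinates.

**Lemma B.5.** *There are constants $c_1,c_2>0$ such that, for small enough $\gamma$ and $f_0$, every event $A$ with $\Pr[A^c]\le c_2$ satisfies*
$$\mathrm E\Big[\mathbf 1_A\sum_{j\in L}\max\{w_j,0\}\Big]\ge c_1.$$

*Proof.* Let $D_0=\{\Psi\le2K_0\}$ and $D=\{\Psi\le5K_0\}$. By (8) and Markov's inequality, with probability at least $1-6f$ over $s$ we have $\Pr_g[G]\ge1/2$, and then $0.35\le\Psi\le2K_0$. Thus $\mathrm E[\mathbf 1_{D_0}\Psi]\ge1/4$.

Fix $j$ and $(s_l)_{l\ne j}$, and let $b=\min\{b_j,v\}$. We claim that
$$\mathrm E_{s_j}[\mathbf 1_{D_0}\mathbf 1_{s_j<b}\,\psi_j]\le C\,\mathrm E_{s_j}[\mathbf 1_D\mathbf 1_{s_j\ge b}\,\psi_j].\tag{10}$$
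The left side vanishes if $b\le1$. Otherwise $s_j$ has density $pt^{-p-1}$ on $[1,2b]$, since $2v\le u$. For every $t'\in[b,2b]$, Lemma B.4 bounds the left side by
$$\sqrt5\,\psi_j(t')\mathbf 1_{\Psi(t')\le5K_0}\int_0^b(t/b)^2pt^{-p-1}dt=Cb^{-p}\psi_j(t')\mathbf 1_{\Psi(t')\le5K_0}.$$
The interval $[b,2b]$ has probability at least $b^{-p}/2$, so averaging over $t'$ proves (10).

The condition $s_j\ge\min\{b_j,v\}$ says that $j\in H\cup L$. Summing (10) over $j$ therefore gives
$$\mathrm E\Big[\mathbf 1_D\sum_{j\in H\cup L}\psi_j\Big]\ge3c_1,$$
where $c_1>0$ depends only on $p$, and not on $\gamma$.

Next, $\sum_{j\in H}\psi_j\le\mathrm E_gN(x^H)\le\Psi$. By (8), the middle quantity is at most $2K_0\sqrt\gamma$ except with probability $6f$. So $H$ contributes at most $2K_0\sqrt\gamma+30K_0f$. Choose $\gamma$ and $f_0$ to make this at most $c_1$. Then $Y=\mathbf 1_D\sum_{j\in L}w_j$ has $\mathrm EY\ge2c_1$.

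Finally, $|Y|\le\mathbf 1_DN(x^L)$ and $\mathrm E_gN(x^L)\le\Psi$, so $(\mathrm EY^2)^{1/2}\le10K_0^2$. By Cauchy–Schwarz, $\mathrm E[\mathbf 1_AY]\ge2c_1-10K_0^2\sqrt{c_2}\ge c_1$ for small $c_2$. □

We now charge these contributions to disjoint failure events. To *shrink* a coordinate means to multiply it by a number in $[0,1]$. Let $B_j$ be the set of vectors with $N>1+\eta$ for which $j$ is the unique coordinate that can be shrunk to make $N\le1+\eta$. Let $\beta_j$ be the probability of $B_j$ over $s_j$, with all other variables fixed. Then $\beta_j$ is independent of $s_j$. The $B_j$ are disjoint subsets of $G^c$, so
$$\sum_j\mathrm E\beta_j\le3f.\tag{11}$$

**Lemma B.6.** *Let $W=\max\{\eta,w_1,\dots,w_d\}$. On $G$, every $j$ with $w_j>0$ satisfies $\beta_j\ge F(6Ws_j/w_j)$. Moreover, $\Pr[G\cap\{W>\eta\}]\le Cf$.*

*Proof.* Obtain $x'$ by multiplying $s_j$ by any $t\ge6W/w_j$. With $a$ still the gradient at $x$,
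$$N(x')\ge\langle a,x'\rangle=N(x)+(t-1)w_j\ge1-\eta+5W.$$
Shrinking a coordinate $l\ne j$ lowers this inner product by at most $W$, so it leaves $N>1+\eta$. Shrinking coordinate $j$ by the factor $1/t$ returns $x\in G$. Thus $x'\in B_j$, which proves the first claim.

If $W>\eta$, then $W=w_j$ for some $j$. On $G$ this gives $F(s_j)\le6^5F(6s_j)\le6^5\beta_j$. For each fixed $j$, the variable $F(s_j)$ is uniform on $[0,1]$ and independent of $\beta_j$. A union bound and (11) prove the second claim. □

*Proof of Proposition B.3.* Let $A=G\cap\{W=\eta\}$. By (8) and Lemma B.6, $\Pr[A^c]\le Cf\le c_2$ for small $f_0$.

On $A$, consider $j\in L$ with $w_j>0$. If $6\eta s_j/w_j>u$, then $w_j<6\eta v/u$. Otherwise Lemma B.6 gives $\beta_j\ge(w_j/(6\eta s_j))^p$. Since also $w_j\le\eta$, in both cases
$$w_j\le6\eta v/u+6\eta\min\{1,s_j\beta_j^{1/p}\}.$$
For $z>0$ we have $\Pr[s_j\beta_j^{1/p}>z\mid\beta_j]\le\beta_jz^{-p}$. By (9) and (11), the expected number of $j\in L$ with $s_j\beta_j^{1/p}>z$ is at most $\min\{2m,3fz^{-p}\}$. Integrating over $z\in(0,1)$ and applying Lemma B.5, we obtain
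$$c_1\le12\eta mv/u+18\eta J_p=o(1)+54\,\varepsilon J_p,$$
because $mv/u\le d^{c_0-\gamma/8}$. □

### B.4 Completing the Proofs

*Proof of Theorems 3.2 and 3.3.* Let $\alpha=p/r$ for Theorem 3.2 and $\alpha=p$ for Theorem 3.3, and take $\delta_0=f_0/2$. By Lemma B.1 the relevant family is $(\varepsilon,f)$-accurate with $f=2\delta/k\le f_0$. This is the only property of the embedding that we use.

If $d$ is bounded or $m>d^{c_0}$, the claims hold after decreasing $c$. Otherwise put $\varepsilon'=\max\{\varepsilon,d^{-c_0}\}$ and $f'=\max\{f,d^{-c_0}\}$. These satisfy (3), so Proposition B.2 or B.3 applies to them.

If $\alpha>1$, then (5) gives $m\ge c\,(\varepsilon'^\alpha f')^{-1/(\alpha-1)}$. When neither parameter was increased, this is the first term of the claimed minimum. Otherwise it is at least $cd^{c_0}$, since $\alpha<2$.

If $\alpha=1$, then $\varepsilon'f'(1+\ln m+\ln(1/f'))\ge c$. For small $f_0$ we have $f'(1+\ln(1/f'))\le c/2$. Hence $\ln m\ge c/(2\varepsilon'f')$, which implies the claim. □

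## C MIXED NORMS

*Proof of Corollary 3.4.* **Upper bound.** Put $\alpha=p/r>1$. Discard the zero columns, and let $D_j=\|TX_j\|_r^r/\|X_j\|_p^r-1$. Lemma A.2 with $k=1$ gives $\Pr[|D_j|>t]\le Cm^{1-\alpha}t^{-\alpha}$ for all $t>0$. Therefore
$$\mathrm E(|D_j|-\varepsilon/2)_+\le C(m\varepsilon)^{1-\alpha}.$$
The error $D=\|TX\|_r^r/\mathcal N_{p,r}(X)^r-1$ is a fixed convex combination of the $D_j$, so it obeys the same bound. Markov's inequality gives $\Pr[|D|>\varepsilon]\le Cm^{1-\alpha}\varepsilon^{-\alpha}$, which is at most $\delta$ for the stated $m$.

**Lower bound.** If $\delta\le\delta_0$, apply Theorem 3.2 to matrices with one nonzero column. Otherwise $\delta$ is bounded below by a constant. Set $n_0=\lceil1/f_0\rceil$. We may assume $15n_0\varepsilon\le1/10$, since otherwise $m_*=O(1)$. By Section B.4, it suffices to show that the realizations of the sketch form a $(15n_0\varepsilon,1/n_0)$-accurate family.

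Take any input distribution. By homogeneity we may assume that it is supported on the unit sphere of $\ell_p^d$. Let $X$ have $n_0$ independent columns from it, with all other columns zero. For some fixed $T$, the i.i.d. variables $D_j=\|TX_j\|_r^r-1$ satisfy $|\sum_jD_j|\le3n_0\varepsilon$ with probability at least $0.9$.

Let $D_j'$ be independent copies. Lévy's inequality for independent symmetric variables gives
$$\Pr\big[\max_j|D_j-D_j'|>6n_0\varepsilon\big]\le2\Pr\Big[\Big|\sum_j(D_j-D_j')\Big|>6n_0\varepsilon\Big]\le0.4.$$
So $q=\Pr[|D_1-D_1'|>6n_0\varepsilon]$ satisfies $(1-q)^{n_0}\ge0.6$, and $q\le1/n_0$.

Choose a number $z$ with $\Pr[|D_1-z|>6n_0\varepsilon]\le q$. With probability at least $0.5$, all the $D_j$ lie within $6n_0\varepsilon$ of $z$ and their average has magnitude at most $3\varepsilon$. Hence $|z|\le9n_0\varepsilon$, and $\Pr[|D_1|>15n_0\varepsilon]\le1/n_0$, as required. □
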